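# A Sharp Stability Threshold for Penalized Q-Learning in Arbitrary Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Q-learning is a standard algorithm for the control problem in Reinforcement Learning (RL). Under linear function approximation it can diverge when the behavior policy is fixed. In practice the behavior is $\epsilon$-greedy with respect to the current estimate, and it is an old question whether the algorithm can diverge in this case. Existing guarantees need a smoothed policy, an ergodic environment and very little exploration. In this work, we find the exact condition for stability. The main idea is to take the diagonal penalty $\eta$, introduced by Diddigi, Kamanchi and Bhatnagar for off-policy prediction, and to carry out their dominance argument along the trajectory. Let $\gamma$ be the discount factor, and let a greedy action be chosen with probability at least $p$. If $(1+\eta)^2p\ge\gamma^2$, we prove that the iterates are bounded in every finite environment, with no Markov, ergodicity or rank assumption. Otherwise, we construct a Markov decision process on which they diverge almost surely. In particular, unmodified $\epsilon$-greedy Q-learning with $m\ge2$ actions is stable on all finite problems if and only if $\epsilon\le\frac{m}{m-1}(1-\gamma^2)$.

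## I. Introduction

An RL agent that has to solve a control problem usually estimates action values and acts on its estimates. Q-learning [2] does this from samples alone, and it converges when one value is stored for each state-action pair. For large problems the table is replaced by a parameterized function. The iterates can then grow without bound, even when the parameterization is linear [3].

The classical counterexamples use a behavior policy that ignores the current estimate. A practitioner, on the other hand, takes a greedy action most of the time and explores with a small probability $\epsilon$. Sutton and Barto (Section 11.2 of [4]) remark that Q-learning had not been seen to diverge when it is run in this way, and that no analysis of this case was available. The question is difficult for two reasons. The policy is a discontinuous function of the parameter, so the usual averaging theorems do not apply. Also, when exploration is decreased over time, or when other agents are learning too, there may be no stationary distribution that covers all the features.

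We now discuss the works that are relevant to this question. In [5], [6], convergence has been proved for a fixed behavior policy, under a condition that compares the second moment of the action values with $\gamma^2$ times that of their maximum. In [7]–[9], the algorithm has been stabilized by regularization, in some cases together with a target network or a projection. In [10], SARSA has been shown to converge to a region when its policy is frozen during each episode, and in [11] a projected SARSA with a Lipschitz policy has been analyzed. In [12], differential inclusions have been used to describe the limits of bounded $\epsilon$-greedy iterates. The examples there show that convergence to an optimal policy cannot be expected.

To our knowledge, the closest results are those of Meyn [13] and of Liu, Xie and Zhang [14]. In [13], the iterates have been shown to be ultimately bounded when the greedy action is replaced by a smooth "tamed Gibbs" policy, the environment satisfies an ergodicity and rank condition, and $\epsilon>0$ is fixed and at most of order $(1-\gamma)^2$. In [14], mean-square rates have been obtained for a smoothed policy of the same kind. These results do not cover the $\epsilon$-greedy policy itself or vanishing exploration, and they do not locate the onset of divergence.

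Our starting point is the work of Diddigi, Kamanchi and Bhatnagar [1] on off-policy prediction. They multiply the current estimate in the Temporal Difference (TD) error by $1+\eta$, so that the diagonal of the key matrix dominates both its rows and its columns. We show that in control the column part of this argument can be carried out one transition at a time. The value on which an update bootstraps is, with probability at least $p$, the value that the next sample penalizes.

We also borrow two other ideas. The analysis of TD along an arbitrary trajectory goes back to Schapire and Warmuth [15]. Our Lyapunov function adapts a construction of Graf [16] and Dereziński [17] from many-body scattering theory. A related boundedness theorem, for successive projections onto finitely many affine subspaces, is due to Meshulam [18].

We make the following contributions:

- We prove that the iterates are bounded, almost surely and in mean square, whenever $(1+\eta)^2p\ge\gamma^2$. The environment may be non-Markov or adversarial, exploration may vanish, and a finite replay buffer and a target network may be used.
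- We show that every persistently visited action value eventually stays in an interval that does not depend on the initial parameter. We also give mean-square bounds for slowly learned features.
- We show that almost sure divergence occurs on some problem whenever $(1+\eta)^2p<\gamma^2$. With $\eta=0$, this settles the divergence question of [4] for every $\epsilon$, $\gamma$ and number of actions.

Section II fixes the setting and Section III states the algorithm. Sections IV and V contain its analysis. Section VI gives the counterexample, and Section VII concludes.

## II. Background and Preliminaries

Let $S$ be a set of $N$ states, $U$ a set of $m$ actions and $\gamma\in(0,1)$ the discount factor. Each pair has a feature vector $\phi(s,a)\in\mathbb R^d$, and not all of these are zero. Rescaling the features only rescales the parameter and the step-sizes, so we take $\|\phi(s,a)\|\le1$. All norms are Euclidean. We write
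$$Q_\theta(s,a)=\phi(s,a)^T\theta,\qquad V_\theta(s)=\max_{a\in U}Q_\theta(s,a).$$
An action $a$ is *greedy* for $\theta$ at $s$ if $Q_\theta(s,a)=V_\theta(s)$.

At time $n$ the agent holds a parameter $\theta_n$, sees $s_n$, chooses $a_n$, and receives $r_n$ and $s_{n+1}$. We call $z_n=(s_n,a_n,r_n,s_{n+1})$ a transition. Let $\mathcal F_n$ denote the history just before $a_n$ is chosen. The initial parameter $\theta_0$ is deterministic. We make three assumptions.

1. **(A1)** The rewards satisfy $|r_n|\le R$. Nothing else is assumed about how $r_n$ and $s_{n+1}$ are generated.
2. **(A2)** The step-sizes $\alpha_n>0$ are deterministic and non-increasing, with $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$.
3. **(A3)** For some $p\in(0,1]$ and all $n$, $\ \mathbb P(a_n\text{ is greedy for }\theta_n\text{ at }s_n\mid\mathcal F_n)\ge p$.

The $\epsilon$-greedy policy picks a uniformly random action with probability $\epsilon$ and a greedy action otherwise. However ties are broken, it satisfies (A3) with
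$$p=1-\epsilon+\epsilon/m. \tag{1}$$
The same is true of any history-dependent schedule $\epsilon_n\in[0,\epsilon]$.

We now recall the argument of [1]. Let $\mu$ be a positive stationary distribution of the behavior policy, let $D=\operatorname{diag}(\mu)$, and let $P$ be the transition matrix of the target policy. By applying Gershgorin's theorem to the symmetric part, it is shown there that $D((1+\eta)I-\gamma P)$ is positive definite if $\eta\ge0$ and
$$1+\eta\ \ge\ \gamma\max_i\frac{(\mu^TP)_i}{\mu_i}. \tag{2}$$

Suppose that $\theta$ is frozen in a Markov Decision Process (MDP), and let $i$ range over the state-action pairs. Take the target policy to be the behavior policy conditioned on being greedy. The ratio in (2) is then the ratio of the two action probabilities, which is at most $1/p$. This suggests that $(1+\eta)p\ge\gamma$ should suffice in every MDP. We prove a sharp form of this statement, with $\sqrt p$ in place of $p$, for the actual algorithm.

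## III. The Proposed Algorithm

**Algorithm 1: Penalized Q-Learning**

**Input:** features $\phi$, discount factor $\gamma$, penalty $\eta\ge0$, step-sizes $\{\alpha_n\}$, initial parameter $\theta_0$, memory length $M\ge1$, and deterministic target indices $\tau_n\in\mathcal I_n:=\{\max(0,n-M+1),\dots,n\}$.

1. **for** $n=0,1,2,\dots$ **do**
2. $\quad$ Choose $a_n$ by any rule that satisfies (A3).
3. $\quad$ Observe $r_n$ and $s_{n+1}$, and store $z_n$.
4. $\quad$ Draw $I_n$ uniformly from $\mathcal I_n$, independently of $(\mathcal F_n,z_n)$. Let $(s,a,r,s')=z_{I_n}$.
5. $\quad$ $\delta_n=r+\gamma V_{\theta_{\tau_n}}(s')-(1+\eta)Q_{\theta_n}(s,a)$
6. $\quad$ $\theta_{n+1}=\theta_n+\alpha_n\delta_n\phi(s,a)$

Step 4 replays one of the last $M$ transitions. Step 5 bootstraps on a possibly delayed parameter, as is done with a target network [19], and applies the penalty of [1]. Step 6 is the usual semi-gradient update, without projection or truncation.

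**Remark 1.** For $M=1$ and $\eta=0$, Algorithm 1 is ordinary online Q-learning with linear function approximation. Each step takes $O(md)$ operations.

**Remark 2.** The smallest penalty that guarantees stability turns out to be $\max(0,\gamma/\sqrt p-1)$ (see Theorems 2 and 5). Unlike the bound (2), it can be computed without any knowledge of the environment.

## IV. Stability Analysis

Let $\beta=\gamma/(1+\eta)\in(0,1)$. In this section and in Theorem 3, we absorb the factor $1+\eta$ into the step-sizes and divide the rewards by it. This preserves (A1) and (A2). The update becomes
$$\theta_{n+1}=\theta_n+\alpha_n\,g(\theta_n,\theta_{\tau_n};z_{I_n}),$$
where, for $z=(s,a,r,s')$,
$$g(\theta,\bar\theta;z)=\big(r+\beta V_{\bar\theta}(s')-Q_\theta(s,a)\big)\phi(s,a).$$
The condition $(1+\eta)^2p\ge\gamma^2$ now reads $p\ge\beta^2$. We will invoke the following case of the Robbins–Siegmund theorem.

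**Theorem 1** ([20]). *Let $X_n,Z_n\ge0$ be integrable and $\mathcal F_n$-measurable. Suppose that $\mathbb E[X_{n+1}\mid\mathcal F_n]\le X_n+Z_n$ and that $\sum Z_n<\infty$ almost surely. Then $X_n$ converges almost surely to a finite limit.*

Below, $C$ denotes a deterministic constant that may change from line to line and does not depend on $n$, $\theta$ or $z$.

**Definition 1.** A real function $F$ on a Euclidean space is *regular* if $|F(0)|\le C$ and
$$|F(x)-F(y)|\le C(1+\|x\|+\|y\|)\,\|x-y\|.$$
A regular function satisfies $|F(x)|\le C(1+\|x\|^2)$.

We prove three lemmas before the main theorem. The first takes the place of diagonal dominance. Bootstrapping on a state $s'$ incurs a charge $K_{s'}$, and a greedy action at a state $s$ repays $\beta^{-2}K_s$.

For $v\in\mathbb R^S$ and $\nu>0$, with the convention $0/0=0$, define
$$k_s(v)=\sum_{j\in S}\frac{v_s^2}{v_s^2+v_j^2}\in[0,N],\qquad K_s(v)=\beta^2v_s^2\Big(\frac12+\nu k_s(v)\Big).$$
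The term $k_s$ is a smoothed rank of $|v_s|$. It provides a strict margin even when $p=\beta^2$.

**Lemma 1.** *There exist $\nu>0$ and $\zeta\in(0,\frac12]$, depending only on $\beta$ and $N$, such that the following hold with $c=\zeta/4$. Each $K_s$ is regular. For all $v\in\mathbb R^S$, $q\in\mathbb R$ and $s,s'\in S$,*
$$\beta qv_{s'}-q^2\le K_{s'}(v)-cq^2. \tag{3}$$
*If moreover $|q-v_s|\le\zeta|v_s|$, then*
$$\beta qv_{s'}-q^2\le K_{s'}(v)-\beta^{-2}K_s(v)-cq^2. \tag{4}$$

*Proof.* The function $x^4/(x^2+y^2)$ is continuously differentiable on $\mathbb R^2$, and its gradient has norm at most $C\sqrt{x^2+y^2}$. Hence $K_s$ is regular. Inequality (3) follows from $\beta qv_{s'}\le q^2/2+\beta^2v_{s'}^2/2$.

Let $\Delta=\frac1{1+\beta}-\frac12>0$. Choose $t_0\in[\sqrt\beta,1)$ with $N(1-t_0^2)\le\Delta/2$, and set
$$\nu=\frac{(1-t_0)^2}{16N},\qquad \zeta=\frac{\nu\Delta}{4}\le\frac{1-t_0}{2}.$$

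If $v_s=0$, then (4) is the same as (3). Otherwise write $q=uv_s$ with $|u-1|\le\zeta$, and let $t=\beta|v_{s'}|/|v_s|$. Since $1-u^2\le2\zeta$,
$$
\begin{aligned}
x:=\frac{\beta qv_{s'}-q^2-K_{s'}+\beta^{-2}K_s}{v_s^2}
&\le ut-u^2-\frac{t^2}2+\frac12+\nu(k_s-t^2k_{s'})\\
&\le\zeta-\frac{(t-u)^2}2+\nu(k_s-t^2k_{s'}).
\end{aligned}
$$

Suppose first that $t\ge t_0$. Then $v_{s'}^2\ge v_s^2/\beta$. Each term of $k_{s'}$ is therefore at least the corresponding term of $k_s$, and the term $j=s$ is larger by at least $\Delta$. Hence
$$k_s-t^2k_{s'}\le-\Delta+N(1-t_0^2)\le-\Delta/2,$$
and $x\le\zeta-\nu\Delta/2=-\zeta$.

Suppose next that $t<t_0$. Then $u-t\ge(1-t_0)/2$, so $x\le\zeta-2\nu N+\nu N\le-\zeta$.

In both cases (4) follows, because $q^2\le4v_s^2$. ∎

The rewards add a term of order $|q|$ to the left side of (3), and this term is not dominated when $q$ is small. For this reason the Lyapunov function $\|\theta\|^2$ needs all the features to be visited regularly. We construct a function whose gradient ignores the features with small values.

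Let $\mathcal L$ be the finite family of subspaces spanned by sets of feature vectors, including $\{0\}$. For $L\in\mathcal L$, let $\Pi_L$ be the orthogonal projection onto $L$, and write $\theta^L=\theta-\Pi_L\theta$. Let $\sigma>0$ be the least value of $\operatorname{dist}(\phi(s,a),L)$ over all $L\in\mathcal L$ and $\phi(s,a)\notin L$. Starting from $\rho_0=0$, define
$$b_k=\sqrt{\rho_k+4},\qquad \ell_k=\frac{2(R+2b_k)}{c},\qquad \rho_{k+1}=\rho_k+4+\frac{\ell_k^2}{\sigma^2}. \tag{5}$$

For $f\in\mathbb R^{\mathcal L}$, let
$$\Gamma(f)=\max_\omega\Big(\omega^Tf-\tfrac12\|\omega\|^2\Big),$$
where $\omega$ ranges over the probability vectors on $\mathcal L$. The maximizer is the Euclidean projection of $f$ onto the simplex. It is 1-Lipschitz in $f$, it equals $\nabla\Gamma(f)$, and it has the form $\omega_L=\max(f_L-\kappa,0)$ for a scalar $\kappa\ge\max f-1$. Consequently,
$$\max f-\tfrac12\le\Gamma(f)\le\max f,\qquad \omega_L>0\ \Rightarrow\ f_L>\max f-1. \tag{6}$$

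Fix offsets $\xi\in[0,3]^{\mathcal L}$. Nonzero offsets are needed only in Section V. Define
$$f_L(\theta)=\rho_{\dim L}+\xi_L-\|\Pi_L\theta\|^2,\qquad W(\theta)=\|\theta\|^2+\Gamma(f(\theta)).$$
Let $\omega(\theta)$ be the maximizer at $f(\theta)$. We say that $L$ is *active* at $\theta$ if $\omega_L(\theta)>0$. Since $f_{\{0\}}\ge0$, we have $W(\theta)\ge\|\theta\|^2-\frac12$. By the chain rule,
$$\nabla W(\theta)=2\sum_L\omega_L(\theta)\,\theta^L. \tag{7}$$
Finally, for $z=(s,a,r,s')$, define
$$
\begin{aligned}
h(\theta;z)&=\tfrac12\nabla W(\theta)^Tg(\theta,\theta;z),\\
H_s(\theta)&=\sum_L\omega_L(\theta)\,K_s(V_{\theta^L})\ \ge0,\\
\chi(\theta;z)&=\sum_L\omega_L(\theta)\,\mathbf 1\{\phi(s,a)\notin L\}.
\end{aligned}
$$

**Lemma 2.** *(i) If $L$ is active at $\theta$ and $k=\dim L$, then $\|\Pi_L\theta\|\le b_k$. Moreover, $Q_{\theta^L}(s,a)=0$ if $\phi(s,a)\in L$, and $|Q_{\theta^L}(s,a)|\ge\ell_k$ otherwise.*

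*(ii) The gradient $\nabla W$ is Lipschitz. The functions $h(\cdot\,;z)$ and $H_s$ are regular, uniformly over $s$ and over transitions with $|r|\le R$.*

*Proof.* (i) By (6), $f_L>f_{\{0\}}-1\ge-1$, which gives $\|\Pi_L\theta\|^2\le\rho_k+4$. Let $\phi=\phi(s,a)$. If $\phi\in L$, then $\phi^T\theta^L=0$. Otherwise $L'=L+\operatorname{span}(\phi)$ belongs to $\mathcal L$, has dimension $k+1$, and satisfies
$$\|\Pi_{L'}\theta\|^2-\|\Pi_L\theta\|^2=\frac{(\phi^T\theta^L)^2}{\operatorname{dist}(\phi,L)^2}.$$
Since $f_L>f_{L'}-1$, the left side is at least $\rho_{k+1}-\rho_k-4=\ell_k^2/\sigma^2$. Hence $|\phi^T\theta^L|\ge\ell_k$.

(ii) As $\kappa\ge-1$, the vector $\omega(\theta)$ does not change if each $f_L(\theta)$ is replaced by $\max(f_L(\theta),-1)$. These truncated functions are Lipschitz in $\theta$, and therefore so is $\omega$.

Let $\widetilde\Pi_L\theta$ be the projection of $\Pi_L\theta$ onto the ball of radius $b_d$. This map is bounded and Lipschitz, and by (i) it equals $\Pi_L\theta$ whenever $L$ is active. Thus $\nabla W=2\theta-2\sum_L\omega_L\widetilde\Pi_L\theta$ is Lipschitz. The function $h$ is an inner product of two Lipschitz maps that are uniformly bounded at $\theta=0$, so it is regular. Lastly,
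$$H_s(\theta)=K_s(V_\theta)+\sum_L\omega_L(\theta)\Big[K_s\big(V_{\theta-\widetilde\Pi_L\theta}\big)-K_s(V_\theta)\Big].$$
The first term is regular. Each bracket is regular and is bounded in absolute value by $C(1+\|\theta\|)$, so its product with the bounded Lipschitz function $\omega_L$ is regular as well. ∎

**Lemma 3.** *For every $\theta$ and every $z=(s,a,r,s')$ with $|r|\le R$,*
$$h(\theta;z)\le H_{s'}(\theta)-\beta^{-2}\,\mathbf 1\{a\text{ is greedy for }\theta\text{ at }s\}\,H_s(\theta)-\chi(\theta;z).$$

*Proof.* Fix an active $L$ of dimension $k$. Let $q=Q_{\theta^L}(s,a)$ and $v=V_{\theta^L}$. By Lemma 2(i), $|Q_\theta-Q_{\theta^L}|\le b_k$ and $|V_\theta-v|\le b_k$ everywhere. Also, either $q=0$ or $|q|\ge\ell_k$. Therefore
$$
\begin{aligned}
(\theta^L)^Tg(\theta,\theta;z)&\le\beta qv_{s'}-q^2+(R+2b_k)|q|\\
&\le\beta qv_{s'}-q^2+\tfrac c2q^2 .
\end{aligned}
$$

Suppose that $a$ is greedy. Then $|q-v_s|\le2b_k$. The number $v_s$ is one of the values of $Q_{\theta^L}$, so either $v_s=0$ or $|v_s|\ge\ell_k\ge2b_k/\zeta$. In the first case $K_s(v)=0$, and (4) follows from (3). In the second case (4) holds by Lemma 1. If $a$ is not greedy, we use (3). In all cases,
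$$(\theta^L)^Tg(\theta,\theta;z)\le K_{s'}(v)-\beta^{-2}\,\mathbf 1\{a\text{ is greedy}\}\,K_s(v)-\tfrac c2q^2 .$$
If $\phi(s,a)\notin L$, then $\frac c2q^2\ge\frac c2\ell_k^2\ge1$. We multiply by $\omega_L(\theta)$, sum over $L$ and use (7) to obtain the claim. ∎

**Theorem 2.** *Assume (A1)–(A3) and $(1+\eta)^2p\ge\gamma^2$. Then the iterates of Algorithm 1 satisfy*
$$\sup_n\mathbb E\|\theta_n\|^2<\infty\qquad\text{and}\qquad\sup_n\|\theta_n\|<\infty\ \text{ almost surely.}$$
*Moreover, for each fixed $\xi$, almost surely $W(\theta_n)$ converges and $\sum_n\alpha_n\chi(\theta_n;z_n)<\infty$.*

*Proof.* For $n\ge2M$, let
$$Y_n=1+\sum_{j=n-2M}^n\|\theta_j\|^2,\qquad e_n=\alpha_{n-M}^2+\alpha_n-\alpha_{n+1}.$$
By (A2), $\sum e_n<\infty$. Since $\|g(\theta,\bar\theta;z)\|\le R+\|\theta\|+\|\bar\theta\|$, we have
$$\|\theta_{n+1}-\theta_n\|+\|\theta_{\tau_n}-\theta_n\|\le C\alpha_{n-M}\sqrt{Y_n}. \tag{8}$$
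The gradient $\nabla W$ is Lipschitz with $\|\nabla W(\theta)\|\le2\|\theta\|$, and $g$ is Lipschitz in $\bar\theta$. Hence
$$W(\theta_{n+1})\le W(\theta_n)+2\alpha_nh(\theta_n;z_{I_n})+Ce_nY_n. \tag{9}$$

We next account for the charge at the current state and for the expected future replays of the stored transitions. Define the $\mathcal F_n$-measurable function
$$J_n(\theta)=\sum_{j=1}^{M-1}\frac{M-j}M\,h(\theta;z_{n-j})-H_{s_n}(\theta).$$
Comparing coefficients gives
$$\frac1M\sum_{j=0}^{M-1}h(\theta;z_{n-j})+J_{n+1}(\theta)-J_n(\theta)=h(\theta;z_n)-H_{s_{n+1}}(\theta)+H_{s_n}(\theta). \tag{10}$$
By Lemma 2(ii), the functions $J_n$ are uniformly regular. Together with (8), this yields
$$|\alpha_{n+1}J_{n+1}(\theta_{n+1})-\alpha_nJ_{n+1}(\theta_n)|\le Ce_nY_n. \tag{11}$$

Let $X_n=1+W(\theta_n)+2\alpha_nJ_n(\theta_n)$ and $\chi_n=\chi(\theta_n;z_n)$. We combine (9) and (11), average over $I_n$, and apply (10), Lemma 3 and (A3):
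$$
\begin{aligned}
\mathbb E[X_{n+1}\mid\mathcal F_n]-X_n
&\le2\alpha_n\,\mathbb E\big[h(\theta_n;z_n)-H_{s_{n+1}}(\theta_n)+H_{s_n}(\theta_n)\mid\mathcal F_n\big]+Ce_nY_n\\
&\le2\alpha_n(1-p\beta^{-2})H_{s_n}(\theta_n)-2\alpha_n\mathbb E[\chi_n\mid\mathcal F_n]+Ce_nY_n .
\end{aligned}
$$
Since $p\ge\beta^2$ and $H_{s_n}\ge0$, we obtain
$$\mathbb E[X_{n+1}\mid\mathcal F_n]\le X_n-2\alpha_n\mathbb E[\chi_n\mid\mathcal F_n]+Ce_nY_n. \tag{12}$$

Each $\theta_n$ is bounded by a deterministic number that depends on $n$, so all these variables are integrable. As $\alpha_n\to0$, there is a deterministic $n_0\ge2M$ such that $X_n\ge(1+\|\theta_n\|^2)/4$ for $n\ge n_0$. Let $y_n=\max_{j\le n}\mathbb E(1+\|\theta_j\|^2)$. Taking expectations in (12) and summing gives
$$y_{n+1}\le C+C\sum_{k=n_0}^ne_ky_k .$$
The discrete Gronwall inequality shows that $\sup_ny_n<\infty$. It follows that $\mathbb E\sum e_nY_n<\infty$, and then by (12) that $\mathbb E\sum\alpha_n\chi_n<\infty$.

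By Theorem 1, $X_n$ converges almost surely. Hence $\theta_n$ is bounded, $\alpha_nJ_n(\theta_n)\to0$, and $W(\theta_n)$ converges. ∎

**Remark 3.** Lemma 3 holds for every transition, which is why no model of the environment is needed. The state may be an observation of a hidden process. In a system of independent learners, Theorem 2 applies to each learner that satisfies its hypotheses, whatever the others do.

**Remark 4.** Online linear SARSA is Algorithm 1 with $M=1$ and $\eta=0$, run on the state set $S\times U$ with a single action. In this case $p=1$. Its iterates are therefore bounded under (A1) and (A2) for every rule of action selection. The frozen policies of [10] and the projection of [11] are not needed for stability.

## V. About the Region of Convergence

An action value that is hardly ever updated may stay near its initial value. We call a pair $(s,a)$ *persistent* on a sample path if
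$$\sum_n\alpha_n\mathbf 1\{(s_n,a_n)=(s,a)\}=\infty .$$

**Theorem 3.** *Under the hypotheses of Theorem 2, almost surely every persistent pair satisfies $|Q_{\theta_n}(s,a)|\le b_d$ for all large $n$. The constant $b_d$, given by (5), depends only on the feature map, $R$ and $\beta$.*

*Proof.* Let $f^n=f(\theta_n)$ be computed with $\xi=0$, and let $\mathbf 1_L$ be the coordinate vector of $L$. We work on the event of probability one on which Theorem 2 holds for $\xi=0$ and for each of the finitely many offsets $\xi=3\cdot\mathbf 1_L$.

Choose $L$ such that $f^n_L=\max f^n$ for infinitely many $n$. The sequence
$$D_n=\Gamma(f^n+3\cdot\mathbf 1_L)-\Gamma(f^n)$$
is the difference of two convergent sequences $W(\theta_n)$, so it converges. By (6), $D_n\ge5/2$ infinitely often. Hence $D_n>3/2$ for all large $n$. For such $n$, (6) gives $\max(f^n+3\cdot\mathbf 1_L)>\max f^n+1$, that is,
$$f^n_L+3>\max f^n+1 .$$

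By (6) again, $L$ is then the only active subspace for the offset $3\cdot\mathbf 1_L$. Lemma 2(i) and Theorem 2 now give
$$\|\Pi_L\theta_n\|\le b_d\ \text{ for all large }n,\qquad\sum_n\alpha_n\mathbf 1\{\phi(s_n,a_n)\notin L\}<\infty .$$
By the second statement, the feature vector of every persistent pair lies in $L$. The first statement then bounds its value. ∎

**Remark 5.** In a communicating MDP with fixed $\epsilon>0$, all pairs are persistent almost surely. Indeed, let $A_k$ be the indicator that a given pair is visited at some time in $[kN,(k+1)N)$. Then $\mathbb E[A_k\mid\mathcal F_{kN}]$ is bounded below by a positive constant. The martingale $\sum_k\alpha_{(k+1)N}(A_k-\mathbb E[A_k\mid\mathcal F_{kN}])$ converges, while $\sum_k\alpha_{(k+1)N}=\infty$. If the features also span $\mathbb R^d$, Theorem 3 shows that $\theta_n$ eventually stays in a ball that does not depend on $\theta_0$.

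The constant $b_d$ can be exponentially large in $d$. Strictly inside the stable range, a simpler argument gives mean-square bounds that are free of the dimension. It also allows infinitely many states and features that are learned.

Let $\phi_n$ be $\mathcal F_n$-measurable feature maps such that
$$\sup_{s,a}\|\phi_n(s,a)\|\le1,\qquad\sup_{s,a}\|\phi_{n+1}(s,a)-\phi_n(s,a)\|\le C\alpha_n. \tag{13}$$
For example, $\phi_n$ may be the normalized last hidden layer of a network, provided that this layer is uniformly Lipschitz in the hidden weights and that these weights move by $O(\alpha_n)$ per step.

Write $Q_n=\phi_n^T\theta_n$, $V_n=\max_aQ_n(\cdot,a)$ and $q_n=Q_n(s_n,a_n)$. With the original step-sizes and rewards, and a weight decay $\lambda\ge0$, consider the online update
$$\theta_{n+1}=(1-\lambda\alpha_n)\theta_n+\alpha_n\big(r_n+\gamma V_n(s_{n+1})-(1+\eta)q_n\big)\phi_n(s_n,a_n).$$

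**Theorem 4.** *Let $S$ be arbitrary. Assume (13) and (A1)–(A3), with greedy actions defined by $Q_n$. Suppose that $c_0=1+\eta-\gamma/\sqrt p>0$, and let $T_n=\sum_{k<n}\alpha_k$. Then*
$$\limsup_n\frac1{T_n}\sum_{k<n}\alpha_k\,\mathbb E q_k^2\le\frac{R^2}{c_0^2}.$$
*If $\lambda>0$, then also $\limsup_n\mathbb E\|\theta_n\|^2\le R^2/(4c_0\lambda)$.*

*Proof.* Let $x_n=\mathbb E\big[1+\|\theta_n\|^2-\alpha_n\gamma\sqrt p\,V_n(s_n)^2\big]$ and $e_n=\alpha_n^2+\alpha_n-\alpha_{n+1}$. For large $n$ we have $x_n\ge\frac12\mathbb E(1+\|\theta_n\|^2)$. We use three inequalities:
$$
\begin{aligned}
2\gamma q_nV_n(s_{n+1})&\le\frac\gamma{\sqrt p}\,q_n^2+\gamma\sqrt p\,V_n(s_{n+1})^2,\\
p\,V_n(s_n)^2&\le\mathbb E[q_n^2\mid\mathcal F_n],\\
\sup_s|V_{n+1}(s)^2-V_n(s)^2|&\le C\alpha_n(1+\|\theta_n\|^2).
\end{aligned}
$$
The second follows from (A3), and the third from (13) and the update rule. Expanding $\|\theta_{n+1}\|^2$, we obtain for large $n$
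$$x_{n+1}\le(1+Ce_n)x_n+2\alpha_n\,\mathbb E\big[R|q_n|-c_0q_n^2-\lambda\|\theta_n\|^2\big]. \tag{14}$$

Since $2R|q|-2c_0q^2\le R^2/c_0-c_0q^2$, inequality (14) first gives $x_n\le C(1+T_n)$. As $e_n$ is summable and $T_n\to\infty$, we have $\sum_{k<n}e_k(1+T_k)=o(T_n)$. Summing (14) then gives
$$c_0\sum_{k<n}\alpha_k\mathbb Eq_k^2\le T_nR^2/c_0+o(T_n),$$
which is the first claim.

Now let $\lambda>0$ and $A=1+R^2/(4c_0\lambda)$. We have $R|q|-c_0q^2\le R^2/(4c_0)$ and $\mathbb E\|\theta_n\|^2\ge x_n-1$. So (14) gives
$$x_{n+1}\le(1-2\lambda\alpha_n)x_n+2\lambda\alpha_nA+Ce_nx_n .$$
For large $n$, the right side is at most $(1+Ce_n)\max(x_n,A)$, so $x_n$ is bounded. The last term is therefore summable, and $\sum\alpha_n=\infty$ gives $\limsup x_n\le A$. The second claim follows because $\mathbb E\|\theta_n\|^2=x_n-1+O(\alpha_n)$. ∎

## VI. Counterexample and Results

We now show that the condition of Theorem 2 cannot be weakened. Our example lengthens the "$\theta\to2\theta$" construction of [21] into a chain, along which the growth of the squared feature offsets the chance of exploring.

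There are $N$ states $1,\dots,N$ and $m\ge2$ actions. Action 1 leads from state $k$ to state $k+1$ when $k<N$. Every other state-action pair leads to state 1. All rewards are zero. There is a single feature, given by
$$\phi(k,1)=w\,p^{-k/2},\qquad\phi(k,a)=0\quad(a\ne1),$$
where $p$ is as in (1) and $w>0$ is a scale. This MDP is communicating, and its optimal action values are represented exactly by $\theta=0$.

**Theorem 5.** *Assume (A2), and suppose that $p=1-\epsilon+\epsilon/m$ satisfies $(1+\eta)^2p<\gamma^2$. Choose $N$ and then $w$ such that*
$$(N-1)\frac{\gamma}{\sqrt p}>N(1+\eta),\qquad w^2p^{-N}\le\min\Big(1,\frac1{2\alpha_0(1+\eta)}\Big).$$
*Then, for every $\theta_0>0$, every $M$ and every choice of target indices, Algorithm 1 with the $\epsilon$-greedy policy satisfies $\theta_n\to\infty$ almost surely. More precisely, $(\log\theta_n)/\sum_{k<n}\alpha_k$ converges almost surely to a positive constant.*

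*Proof.* The bootstrap term is non-negative, so the choice of $w$ gives $\theta_{n+1}\ge\theta_n/2>0$ by induction. Action 1 is therefore always the unique greedy action, and it is chosen with probability $p<1$. Hence $(s_n,a_n)$ is an irreducible Markov chain. The stationary probability of $(k,1)$ is $p^k/Z$, where $Z=\sum_{j=0}^{N-1}p^j$.

Since $\theta_{\tau_n}\le2^M\theta_n$, we have $\theta_{n+1}/\theta_n=1+O(\alpha_n)$. It follows that $\theta_{\tau_n}/\theta_n=1+O(\alpha_{n-M})$. Therefore, for $n\ge M$,
$$\log\theta_{n+1}-\log\theta_n=\alpha_nG(z_{I_n})+O(\alpha_{n-M}^2), \tag{15}$$
where
$$G(s,a,r,s')=\phi(s,a)\big(\gamma\phi(s',1)-(1+\eta)\phi(s,a)\big).$$

Let $\bar G$ be the stationary mean of $G$. Each pair $(k,1)$ with $k<N$ contributes $\frac{w^2}Z(\gamma/\sqrt p-1-\eta)$ to it. The pair $(N,1)$ contributes at least $-\frac{w^2}Z(1+\eta)$, and the other pairs contribute zero. Thus
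$$\bar G\ge\frac{w^2}Z\Big((N-1)\frac\gamma{\sqrt p}-N(1+\eta)\Big)>0 .$$

The variables $G(z_{I_n})-\frac1M\sum_{j=0}^{M-1}G(z_{n-j})$, $n\ge M$, are bounded martingale differences. The strong law for martingales and the ergodic theorem show that the Cesàro means of $G(z_{I_n})$ converge to $\bar G$ almost surely. The weights $\alpha_n$ are non-increasing and have infinite sum, so summation by parts gives the same limit for the $\alpha_n$-weighted means. Summing (15) completes the proof. ∎

Setting $\eta=0$ and $M=1$ in Theorems 2 and 5 answers the question raised in the introduction.

**Corollary 1.** *Fix $\gamma\in(0,1)$, $m\ge2$, $\epsilon\in[0,1]$ and step-sizes that satisfy (A2). Ordinary $\epsilon$-greedy linear Q-learning has almost surely bounded iterates, for every finite MDP with $m$ actions and bounded rewards, every feature map and every initial parameter, if and only if*
$$\epsilon\le\frac m{m-1}(1-\gamma^2).$$

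As an illustration, take $\gamma=0.99$ and two actions. Stability holds on all problems exactly when $\epsilon\le0.0398$, whereas $(1-\gamma)^2=10^{-4}$. For the common choice $\epsilon=0.1$, Theorem 5 gives divergence on a chain of 65 states whose nonzero features differ by a factor of less than 5.2. For that choice of $\epsilon$, the penalty $\eta=0.016$ restores stability in every finite environment.

**Remark 6.** The threshold is a worst-case statement, and a particular problem may tolerate more exploration. Also, as in [1], a positive penalty biases the values, since it replaces $\gamma$ by $\gamma/(1+\eta)$ and rescales the rewards. No penalty is needed in the range of Corollary 1.

## VII. Conclusions and Future Work

We have carried the diagonal penalty of [1] from off-policy prediction to control, and have shown that $(1+\eta)^2p\ge\gamma^2$ is the exact condition for linear Q-learning to be stable on all finite problems. The proof offsets each bootstrap term against the next greedy sample, so it needs neither a smooth policy nor a stationary distribution.

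Our results concern stability. They do not assert that the iterates converge to a point or that the greedy policy is good. It remains to find the best constant in Theorem 3, and to treat constant step-sizes and replay buffers that grow with time.
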